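# Recognizing Plane Graph Concepts at the Cost of Their Perimeter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A plane graph concept accepts an example if the example contains a given pattern with its faces intact. For a pattern with $m$ vertices and an example with $n$ vertices, the known test takes time $O(nm)$. We show that the cost is governed by the perimeter $b$ of the pattern rather than by its size. After preprocessing the pattern in time $\tilde O(mb^2)$, all its occurrences in any example can be found deterministically in time $\tilde O(nb)$. Under the Strong Exponential Time Hypothesis, no polynomial preprocessing achieves time $O(nb^{1-\epsilon})$. For a single test, preprocessing included, we obtain time $\tilde O(nb+mn^{2/3})$, which is polynomially faster than $nm$ whenever $b\le m^{1-\epsilon}$.

**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms**]: Nonnumerical Algorithms and Problems, *Pattern Matching*

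**Keywords**

Plane Graphs, Subgraph Isomorphism, Concept Learning, Fine-Grained Complexity

## 1. INTRODUCTION

A segmented image is a plane graph, and an object in the image is a patch of its faces. Fannes and Ramon [10] study concepts of the form "the example contains the patch $H$". They prove that a sample linear in the size of $H$ suffices to learn such a concept, and that finding a consistent pattern is NP-complete. Both testing a hypothesis and using it afterwards require deciding whether a pattern with $m$ vertices occurs in an example with $n$ vertices. For this they rely on the $O(nm)$ algorithm of Damiand et al. [4], which traverses the whole pattern from every possible starting edge. Is it necessary to pay for the interior of the pattern at every placement?

Let us first consider what is known. The algorithm of [4] has been extended to more general patterns [5], but we know of no improvement of its worst-case bound. Algorithms for planar subgraph isomorphism are linear in $n$ but exponential in $m$ [6, 7]. Near-linear algorithms exist for isomorphism of whole planar graphs [13], and for patterns in ordered trees and arrays [3]. On the negative side, matching a string to a walk in a labeled graph has a conditional quadratic lower bound [8]. That problem involves neither embeddings nor faces.

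Our contribution has two parts. First, let $b$ be the length of the outer cycle of the pattern. We show that, once the pattern has been preprocessed, a placement can be verified exactly in time $\tilde O(b)$, whatever the degrees, face sizes and labels. For a compact object with $b=O(\sqrt m)$, an example is thus classified in time $\tilde O(n\sqrt m)$. When $m$ is comparable to $n$, a single test of such an object takes time $\tilde O(n^{5/3})$, preprocessing included. Second, we show that the factor $b$ is conditionally optimal, for thin and for compact patterns alike.

The main observation is that one shortest path tree of the example serves all placements. Inside any occurrence, this tree is a Voronoi forest of the pattern, determined by $b$ weights on the outline. Its traversal therefore splits into few words, all of which can be prepared from the pattern alone.

Several tools come from elsewhere. Voronoi diagrams were used for planar diameter by Cabello [2] and by Gawrychowski et al. [12]. Our sweep over pairs of sites, and the balancing that gives the exponent $2/3$, follow [12]. The correspondence between the sides of a Voronoi cell and intervals of a tree traversal also appears in [21]. We break ties between shortest paths as in [9], and skip matching substrings in the spirit of [15]. The lower bound uses Bennett's device of undoing a computation [1].

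Section 2 collects definitions and known results. Section 3 describes a slow verification procedure, and Section 4 accelerates it. Section 5 proves the lower bound, and Section 6 discusses what remains open.

## 2. PRELIMINARIES

### 2.1 Graph Theory

**Plane graphs.** As in [10], patterns and examples are simple and 2-connected. Vertices, edges and inner faces may carry labels, each fitting in a machine word. A vertex is *outer* if it lies on the outer face, and *inner* otherwise. The pattern $H$ has $m$ vertices, of which $b$ are outer. We call $b$ its *perimeter*. The example $G$ has $n$ vertices, and we may assume that it has at least as many vertices and edges as $H$.

**Darts.** A *dart* is an edge directed from a tail to a head. We write $\alpha x$ for the reverse of $x$, and $\sigma x$ for the next dart counterclockwise around its tail. With arrays, $\sigma^jx$ is found in constant time. The *face of* $x$ is the face on its left. The darts of a face form an orbit of $x\mapsto\alpha\sigma x$.

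If the face of $x$ is inner, the *color* of $x$ consists of the size of that face and the labels of the tail, edge and face of $x$. Darts of the outer face of $G$ have a special color. Darts of the outer face of $H$ have another special color, and are called *free*.

**Occurrences.** An *occurrence* of $H$ in $G$ is an injective graph homomorphism $\varphi$ such that, for every non-free dart $y$, we have $\varphi(\sigma y)=\sigma\varphi(y)$ and $\varphi(y)$ has the color of $y$. Thus inner faces go to inner faces, with orientation and labels preserved. We write $H\sqsubseteq G$ if an occurrence exists. To allow reflections, one also searches for the mirror image of $H$. An occurrence is determined by the image of one dart, and is reported in that form.

**Tours.** Let $R$ be a rooted tree in a plane graph, not necessarily spanning. A dart with tail in $R$ has *type* *down* if it leads to a child, *up* if it leads to the parent, and *idle* otherwise. The *tour* of $R$ moves from $x$ to $\sigma x$ if $x$ is idle, and to $\sigma\alpha x$ otherwise. It visits every dart with tail in $R$ once, cyclically. The *letter* of a dart relative to $R$ consists of its type, its color and, if it is down, the degree of its head.

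**Lengths.** We use the following perturbation, due to Erickson, Fox and Lkhamsuren [9].

**Lemma 1.** *In linear time one can assign integers $a(x)=-a(\alpha x)$ to the darts of a plane graph so that they sum to $1$ on every inner face. With lengths $\ell(x)=(1,a(x))\in\mathbb Z^2$, compared lexicographically, shortest paths are unique in every subgraph.*

*Proof.* Root a spanning tree of the dual at the outer face. For each inner face, take its dart on the edge leading to its parent, and assign it the number of faces in its subtree. Extend by antisymmetry, and assign $0$ to the remaining darts. The sum along a counterclockwise cycle is then the number of enclosed faces.

Two different shortest paths with the same ends would contain two subpaths of equal length that form a cycle. The sum of $a$ along that cycle would be $0$, which is impossible. □

### 2.2 Algorithms and Complexity

We work on the word RAM, and $\tilde O$ hides polylogarithmic factors.

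**Theorem 1** ([17]). *A family of strings can be maintained deterministically under creation of one-letter strings, non-destructive concatenation, non-destructive splitting and equality tests. Each operation takes time polylogarithmic in the string lengths and the number of operations.*

By binary search, longest common prefixes and lexicographic comparisons also take polylogarithmic time.

**Theorem 2** ([11, 14, 16]). *Consider a planar graph with $m$ vertices.*

1. *For $1\le r\le m$, it is the union of $O(m/r)$ subgraphs, called regions, each having $O(r)$ vertices, of which $O(\sqrt r)$ are shared with other regions.*
2. *Given $j$ marked vertices, one can delete $O(\sqrt m)$ vertices and divide the rest into two mutually non-adjacent sets with at most $2j/3$ marked vertices each.*

*Both decompositions can be computed in time $\tilde O(m)$.*

We assume the Strong Exponential Time Hypothesis (SETH) in its form for randomized algorithms, and use it only through the next result.

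**Theorem 3** ([20]). *Under SETH, for every $\epsilon>0$, no bounded-error algorithm decides in time $O(N^{2-\epsilon})$ whether two lists $A,B$ of $N$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2N\rceil$, contain $u\in A$ and $v\in B$ with $u\cdot v=0$.*

## 3. RECOGNIZING A PATTERN ALONG A SPANNING TREE

This section gives a procedure that verifies one placement by following a fixed tree of the example. We apply Lemma 1 to $G$ and $H$ separately. Let $T$ be the shortest path tree of $G$ from an outer vertex $\rho$.

**Definition 1.** *A set of* sites *is a set $Z\subseteq V(H)$ containing all outer vertices. The other vertices are* plain. *The set $Z$ has* width *$k\ge1$ if every component of $H-Z$ is adjacent to at most $k$ sites. For a site $s$, let $T_s$ be the shortest path tree from $s$ in $H-(Z\setminus\{s\})$. Let $d_s$ be the distance from $s$ in this graph, with $d_s=\infty$ outside $T_s$.*

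Let $s_1,\dots,s_b$ be the outer vertices in counterclockwise order, with $s_{b+1}=s_1$. Fix a dart $e_s$ leaving each site $s$, where $e_{s_i}$ leads to $s_{i+1}$. We want to decide whether some occurrence maps $e_{s_1}$ to a given dart $x_1$ of $G$.

**The outline test.** Compute
$$x_{i+1}=\sigma^{\,1-\deg(s_{i+1})}\alpha x_i\qquad(1\le i\le b).$$
Require that $x_{b+1}=x_1$, that the tails $c_1,\dots,c_b$ of $x_1,\dots,x_b$ are distinct, that $\deg(c_i)\ge\deg(s_i)$, and that $\sum_{i=1}^b a(x_i)>0$.

This takes time $O(b)$. If the test succeeds, the $x_i$ form a counterclockwise cycle $C$. Let $D$ consist of $C$ and everything inside it. The darts of $D$ leaving $c_i$ are exactly $\sigma^jx_i$ for $0\le j<\deg(s_i)$.

**The scan.** For a site $s$, let $y_1=e_s,y_2,\dots,y_L$ be the tour of $T_s$. Only $y_L$ can be free. If $y_p$ is down, let $\mathrm{skip}(p)$ be one more than the position of $\alpha y_p$. Otherwise let $\mathrm{skip}(p)=p+1$.

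The procedure $\mathrm{Scan}(s,x)$ starts at $p=1$ and repeats the following step while $p\le L$. It *pairs* $y=y_p$ with $x$, and rejects if $y$ is not free and their colors differ. It then distinguishes three cases, with types taken in $T_s$ and $T$ respectively.

- **(a)** If $y$ and $x$ are both down, reject unless their heads have equal degree. Set $x\leftarrow\sigma\alpha x$ and $p\leftarrow p+1$.
- **(b)** If $y$ is up, set $x\leftarrow\sigma\alpha x$ and $p\leftarrow p+1$.
- **(c)** Otherwise, first check whether $x$ is down with its head not on $C$. If so, reject unless the head of $y$ is an inner site $t$ with the same degree as the head of $x$, and call $\mathrm{Scan}(t,\sigma^j\alpha x)$, where $e_t=\sigma^j\alpha y$. Whether or not a call was made, set $x\leftarrow\sigma x$ and $p\leftarrow\mathrm{skip}(p)$.

Recursive calls descend in $T$, so the procedure terminates. We *accept* $x_1$ if the outline test succeeds and none of the calls $\mathrm{Scan}(s_i,x_i)$ leads to a rejection.

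The scan never checks where an idle edge ends, nor that different vertices have different partners. Planarity makes both checks unnecessary.

**Lemma 2.** *If $x_1$ is accepted, some occurrence maps $e_{s_1}$ to $x_1$.*

*Proof.* Suppose that case (a) pairs $y$ with $x$. By induction on the height of the subtree below $y$, the scan then pairs $\sigma^j\alpha y$ with $\sigma^j\alpha x$ all the way around the two heads. The last such pair is $(\alpha y,\alpha x)$, and the scan resumes at position $\mathrm{skip}(p)$ with the dart $\sigma x$. In particular, case (b) only pairs up darts with up darts. Likewise, $\mathrm{Scan}(s,x)$ pairs $\sigma^je_s$ with $\sigma^jx$ for $0\le j<\deg(s)$.

We select some of these pairs to define a map $\psi$ from the darts of $D$ to those of $H$. At $c_i$, put $\psi(\sigma^jx_i)=\sigma^je_{s_i}$ for $0\le j<\deg(s_i)$. Next treat the vertices $w$ strictly inside $C$ in order of depth in $T$. Since $w\ne\rho$, there is a down dart $x$ into $w$, and it belongs to $D$. When $x$ was paired with $\psi(x)$, the scan used case (a) or made a call in case (c). So the head of $\psi(x)$ is an inner vertex with the degree of $w$, and $\sigma^j\alpha x$ was paired with $\sigma^j\alpha\psi(x)$ for all $j$. Define $\psi$ at $w$ by these pairs.

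On darts whose face is inside $C$, the map $\psi$ preserves colors and commutes with $\sigma$. Call an edge *good* if $\psi$ commutes with $\alpha$ on it, and *bad* otherwise. The edges of $C$ and the parent edges of the vertices inside $C$ are good. They form a connected spanning subgraph of $D$.

No face inside $C$ has exactly one bad edge. Indeed, let its darts be $z_0,\dots,z_{j-1}$, with $z_{i+1}=\alpha\sigma z_i$ cyclically, and suppose that the edges of $z_1,\dots,z_{j-1}$ are good. The face of $\psi(z_0)$ also has size $j$, so
$$\alpha\psi(\alpha z_0)=\alpha\sigma\psi(z_{j-1})=(\alpha\sigma)^j\psi(z_0)=\psi(z_0).$$
Hence the edge of $z_0$ is good too. If bad edges existed, they would therefore contain a cycle of the dual of $D$, that is, a cut of $D$. This is impossible because the good edges connect $D$.

Finally, let $\nu(y)$ be the number of preimages of $y$. We have $\nu(\alpha y)=\nu(y)$ for all $y$, and $\nu(\sigma y)=\nu(y)$ if the tail of $y$ is inner. If the tail is outer, then $\nu(y)=1$. As $H$ is connected, $\psi$ is a bijection. It maps the darts at each vertex of $D$ onto the darts at a vertex of $H$, so its inverse is an occurrence. □

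For the converse, fix an occurrence $\varphi$. If $v$ is inner, then $\varphi(v)\neq\rho$, and every edge at $\varphi(v)$ is the image of an edge at $v$. Starting from a plain vertex, we can thus follow $T$ upwards within the image of $H$ until we reach a site.

**Definition 2.** *The first site reached in this way from a plain vertex $v$ is its* owner *$o(v)$. A site owns itself. The* cell *$S_s$ is the set of vertices owned by $s$.*

**Lemma 3.** *There is a function $\omega:V(H)\to\mathbb Z^2$ such that, for every plain vertex $v$ and every site $t$,*
$$\omega(v)\le\omega(t)+d_t(v),\qquad\text{with equality iff }t=o(v).$$
*Moreover, $S_s$ spans a subtree of $T_s$ containing its root, and $\varphi$ maps the down darts of this subtree to down darts of $T$.*

*Proof.* The antisymmetric function $\ell(\varphi(y))-\ell(y)$ sums to zero on each inner face of $H$, hence on every cycle. So there is a function $\theta$ with $\ell(\varphi(y))-\ell(y)=\theta(v)-\theta(u)$ for every dart $y$ from $u$ to $v$. Put
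$$\omega(v)=\mathrm{dist}_G(\rho,\varphi(v))-\theta(v).$$
Then $\omega(v)\le\omega(u)+\ell(y)$. By uniqueness of shortest paths, equality holds iff $\varphi(y)$ is down.

Summing along the path to $v$ in $T_t$ gives the stated inequality. If equality holds, all darts of that path have down images, so $t=o(v)$.

Conversely, let $s=o(v)$. The path from $s$ to $v$ pulled back from $T$ avoids the other sites and has length $\omega(v)-\omega(s)\le d_s(v)$. It is therefore the path in $T_s$, and equality holds. All its vertices are owned by $s$, which proves the last claim. □

**Lemma 4.** *The dart $\varphi(e_{s_1})$ is accepted. Each site $s$ is scanned once. Its scan visits exactly the darts $y$ with tail in $S_s$, and pairs $y$ with $\varphi(y)$.*

*Proof.* The outline test yields $x_i=\varphi(e_{s_i})$. It succeeds, since $\sum a(x_i)$ is the number of inner faces of $H$.

Consider $\mathrm{Scan}(s,\varphi(e_s))$. Every step pairs some $y$ with $\varphi(y)$, and by Lemma 3 case (a) applies exactly to the down darts of the cell. If the tail of $y$ is in $S_s$, its head is plain and $\varphi(y)$ is down, then $y$ is such a dart. So whenever case (c) meets a down dart $\varphi(y)$, the head of $y$ is a site. If that site is inner, it is called with the correct image of its first dart. Thus no rejection occurs.

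Each inner site is called only from its parent edge. By induction on depth in $T$, it is scanned exactly once. □

## 4. RECOGNIZING PATTERNS OF SMALL PERIMETER

So far an occurrence still costs $\Theta(m)$ steps. The weights $\omega$ depend on the example, and there may be too many possible cells to prepare them all. It is enough to prepare the cells that arise when only two sites compete.

**Definition 3.** *For sites $s\ne t$ and $\delta\in\mathbb Z^2$, let*
$$S(s,t,\delta)=\{s\}\cup\{v\in T_s\text{ plain}: d_s(v)<d_t(v)+\delta\}.$$
*These sets and $T_s$ itself are the* basic subtrees *of $T_s$.*

They are indeed subtrees. If $y$ is a down dart of $T_s$ between plain vertices $u$ and $v$, then $d_s(v)=d_s(u)+\ell(y)$ and $d_t(v)\le d_t(u)+\ell(y)$. So if $v$ belongs to the set, $u$ does too.

For each site, build a balanced binary tree over the positions $1,\dots,L$ of its tour. By an *interval* we mean the set of positions below a node of this tree.

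**Definition 4.** *Let $S$ be a subtree of $T_s$ containing $s$. A position $p$ is* active *if the tail of $y_p$ is in $S$. If an interval $J$ contains an active position, the* record *of $S$ on $J$ is the triple $(p,w,p')$. Here $p$ is the first active position in $J$, the word $w$ lists the letters relative to $S$ at the active positions in $J$, and $p'$ is the first active position after $J$, or $L+1$ if there is none.*

Suppose that a scan is in state $(p,x)$, and that the letters of the tour of $T$ starting at $x$ begin with $w$. Then the next $|w|$ steps neither reject nor make a call. A down letter triggers case (a), an up letter case (b), and an idle letter case (c). Each step advances $p$ to the next active position and $x$ to the next dart of the tour of $T$. We may therefore *jump*: set $p\leftarrow p'$ and advance $x$ by $|w|$ places. This is valid whether or not the placement is an occurrence.

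Starting from $p$, the types of the letters determine the successive active positions, and hence the moment at which $J$ is left. So among records with the same $s$, $J$ and $p$, the word determines the record, and no word is a proper prefix of another.

**Lemma 5.** *If $Z$ has width $k$, the records of all basic subtrees on all intervals can be computed in time $\tilde O(mk^2)$, with their words stored as in Theorem 1.*

*Proof.* Each plain vertex belongs to at most $k$ trees $T_s$, so the tours have total length $O(mk)$. The record on an interval is obtained from those on its two halves by at most one concatenation. This gives the records of all the trees $T_s$ in time $\tilde O(mk)$.

Now consider $s\ne t$ such that $T_s$ and $T_t$ intersect. As $\delta$ decreases, their common vertices leave $S(s,t,\delta)$ in decreasing order of $d_s-d_t$, with ties leaving together. The record on a single position depends only on which ends of its dart belong to the subtree. Removing $v$ thus affects at most $2\deg(v)$ positions and $O(\deg(v)\log m)$ intervals. After each group of removals, we recompute and store the affected records. At the end we undo the removals.

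A vertex takes part in at most $k^2$ such sweeps, which gives the bound. □

We sort the distinct words belonging to each triple $(s,J,p)$. For the example, we store the letters of the tour of $T$, written twice, using Theorem 1. Since each sorted list is prefix-free, only its largest word that is lexicographically at most the text at $x$ can be a prefix of that text. So we can find a matching record, if there is one, in polylogarithmic time.

**The fast scan.** A scan is now executed by calling $\mathrm{Read}$ on the interval of all positions. The procedure $\mathrm{Read}(J)$ performs the first applicable action:

1. If the current position $p$ lies beyond $J$, return.
2. If a stored record on $J$ starts at $p$ and matches at $x$, jump.
3. If $J$ is a single position, perform one step of the scan.
4. Call $\mathrm{Read}$ on the left half of $J$ and then on the right half.

The outcome is that of the original scan. When $\mathrm{Read}(J)$ is called, $p$ is the first position at or after the start of $J$ that the original scan reaches.

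**Lemma 6.** *On an occurrence, all scans together make $O(|Z|\log m)$ calls to $\mathrm{Read}$.*

*Proof.* For each site $s$, list the visited darts whose heads lie outside $S_s$, and replace each by the owner of its head. A *run* is a maximal stretch of equal entries in this sequence.

Contract the tree of every cell and delete the loops. This gives a plane multigraph on $Z$, in which our sequence is the order of the neighbors around $s$. It contains no subsequence $t,u,t,u$ with $t\ne u$, because the two edges to $t$ would form a closed curve separating the two edges to $u$. A sequence on $j\ge1$ symbols with this property has at most $2j-1$ runs [19]. The underlying simple graph has fewer than $3|Z|$ edges, so there are at most $12|Z|$ runs in total.

Call a dart *special* if it is free, or if its image lies on the parent edge of the image of a site. There are at most $3|Z|$ special darts. Cut the positions of each tour into *blocks*. A block starts at position $1$, at the first dart of each run, at each visited special dart, and at the next visited position after such a dart. There are $O(|Z|)$ blocks altogether, and each starts at a visited position.

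A block containing a visited special dart has no other visited position. In any other block, the heads of all visited darts lie in $S_s$, or in $S_s\cup S_t$ for a single site $t\neq s$. In the first case put $S=T_s$. In the second put
$$S=S\bigl(s,t,\omega(t)-\omega(s)\bigr),$$
which by Lemma 3 contains $S_s$ and is disjoint from $S_t$.

In both cases, every visited dart of the block has the same type relative to $S$ as relative to $S_s$. By induction from the start of the block, the active positions of $S$ in the block are exactly the visited ones. Moreover, a visited non-special dart is mapped into $T$ iff it is an edge of its cell, and then its direction is preserved. Its letter relative to $S$ is therefore the letter of its image.

Now suppose that $\mathrm{Read}(J)$ is called and $J$ contains the start of no block. Then $J$ lies within one block. If it has no visited position, action 1 applies. Otherwise the record of $S$ on $J$ matches, and action 2 applies. Hence actions 3 and 4 are used only on intervals containing the start of a block, and there are $O(\log m)$ of those per block. □

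**Theorem 4.** *Given a set of sites $Z$ of width $k$, the pattern $H$ can be preprocessed in time $\tilde O(mk^2)$ so that all its occurrences in any example $G$ can be listed in time $\tilde O(n|Z|)$. The algorithm is deterministic.*

*Proof.* Preprocess $H$ by Lemma 5 and sort the records. Given $G$, compute $T$ and store its tour in time $\tilde O(n)$. For each of the $O(n)$ darts $x_1$, run the outline test and the fast scans. Reject as soon as the number of calls to $\mathrm{Read}$ exceeds the bound of Lemma 6.

Each dart costs $\tilde O(|Z|)$. By Lemma 2, every accepted dart gives an occurrence. By Lemmas 4 and 6, every occurrence is accepted. Afterwards we undo the changes to the string structure, so that it is ready for the next example. □

**Corollary 1.** *After preprocessing $H$ in time $\tilde O(mb^2)$, all its occurrences in any example can be listed in time $\tilde O(nb)$.*

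*Proof.* Take the outer vertices as sites. □

In particular, checking a hypothesis against a sample with $M$ vertices in total takes time $\tilde O(Mb+mb^2)$ instead of $O(Mm)$. If there is only one example, it can pay to use more sites and preprocess less.

**Corollary 2.** *Without preprocessing, all occurrences of $H$ in $G$ can be listed in time*
$$\tilde O\bigl(nb+m\min(b^2,n^{2/3})\bigr).$$

*Proof.* For $r\ge1$ we construct $O(b+m/\sqrt r)$ sites of width $O(\sqrt r)$. Take the regions of Theorem 2, or $H$ as a single region if $r>m$. Mark the shared vertices and the outer vertices. Summed over the regions, the number of marks is $O(b+m/\sqrt r)$.

Let $\kappa=\Theta(\sqrt r)$ bound the separators that Theorem 2 gives within a region. While a region has $j>12\kappa$ marked vertices, separate it, mark the separator, and replace the region by its two sides, each including the separator. The new counts satisfy
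$$j_1+j_2\le j+2\kappa,\qquad j_1,j_2\le 2j/3+\kappa.$$
By induction, the region ends up in at most $\max(1,j/\kappa-2)$ parts. Indeed, the first inequality gives this if $j_1,j_2\ge3\kappa$, and otherwise the second gives at most $2j/(3\kappa)\le j/\kappa-2$ parts. So the region receives at most $j$ new marks.

Let $Z$ be the set of marked vertices. Each component of $H-Z$ lies, together with its neighbors, in one region, so $Z$ has width $12\kappa$. The construction takes time $\tilde O(mr)$, and Theorem 4 gives a total of $\tilde O(mr+nb+nm/\sqrt r)$. Take $r=n^{2/3}$, or use Corollary 1 if that is faster. □

Since $m\le n$, this bound is at most $\tilde O(n(b+m^{2/3}))$. For $b\ge m^{2/3}$, it is $\tilde O(nb)$ with the preprocessing included.

## 5. THE PERIMETER CANNOT BE AVOIDED

We now show that the exponent of $b$ in Corollary 1 is optimal, however much polynomial time is spent on the pattern. The result covers all shapes from thin strips ($\gamma=1$) to compact patterns ($\gamma=1/2$).

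**Theorem 5.** *Fix $c\ge1$, $0<\epsilon<1$ and $\gamma\in[1/2,1]$. Under SETH, no algorithm decides $H\sqsubseteq G$ in time $O(m^c+nb^{1-\epsilon})$, even for unlabeled graphs of maximum degree $3$ with $b=m^{\gamma+o(1)}$. Nor does any algorithm decide it for all unlabeled graphs of maximum degree $3$ in time $O((nm)^{1-\epsilon})$.*

*Proof.* We reduce from the problem of Theorem 3. We may assume that no vector is zero. Let $1\le h\le q\le N$ be parameters. Split $A$ and $B$ into groups of $q$ vectors, padding with all-ones vectors so that $q$ divides $N$. We build one example from $B$, and one pattern from each group of $A$.

*A reversible test.* A *state* is a pair in $\{0,1\}\times\mathbb Z_{d+1}$, consisting of a flag and a counter. A *stage* is a pair $(f_0,f_1)$ of permutations of the states. On reading a bit $\beta$, it applies $f_\beta$. A vector $v$ defines $2d+1$ stages:

- In stage $i\le d$, $f_0$ is the identity and $f_1$ adds $v(i)$ to the counter.
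- In stage $d+1$, both permutations flip the flag if the counter is $0$.
- In stage $d+1+i$, $f_0$ is the identity and $f_1$ subtracts $v(i)$ from the counter.

If the counter starts at $0$, reading the word $u\,0\,u$ returns it to $0$ and flips the flag iff $u\cdot v=0$.

*Skeletons.* We first draw connected plane graphs, called *skeletons*, in which every vertex has four ports E, N, W, S in counterclockwise order. Each edge occupies a port of its own at both ends. To *thicken* a skeleton, replace every vertex by an octagon whose alternate sides are its ports, and glue two octagons along the corresponding ports for every edge.

The result is simple and 2-connected, and has maximum degree $3$. Octagons of non-adjacent vertices are disjoint. Each face of the skeleton gives a face of at least the same length. These properties persist if triangles are glued to some unoccupied ports.

*The example.* For a group $v_1,\dots,v_q$ of $B$, concatenate the stages of $v_1,\dots,v_q,v_1,\dots,v_q$. Draw layers from left to right, one before each stage and one after the last. In a layer, every state has an *entry* vertex and an *exit* vertex, joined by a wire from port E of the entry to port W of the exit. The state $(1,0)$ is drawn lowest.

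For each stage, state $z$ and bit $\beta$, draw a wire from the exit of $z$ to the entry of $f_\beta(z)$ in the next layer. It uses ports E and W if $\beta=0$, and port N at both ends if $\beta=1$. No port is used twice, because $f_\beta$ is a permutation.

The wires of one stage are simple curves in a vertical strip of their own, with $O(1)$ crossings per pair and no triple crossings. Turn the crossings into vertices. Then subdivide every edge at least nine times, so that all wires get the same length $\lambda=\Theta(d)$. A wire passes through each of its interior vertices by opposite ports.

Below the layers, draw a horizontal path, the *rail*. For $j=0,\dots,q-1$, do the following.

- In the layer after the first $j$ vectors, glue a triangle to port S of the entry of $(0,0)$.
- In the layer after the first $j+q$ vectors, join port S of the entry of $(1,0)$ to the rail by a straight path of length $10$. It arrives at port N of the rail vertex at distance $10(j+1)$ from the west end.

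Stack these drawings for the $N/q$ groups. To their west, place a grid with $N/q+h$ rows and $11q$ columns. Identify the west end of the $i$-th rail with the east end of the $i$-th row, both counted from the top.

Let $G$ be the thickening. Its inner faces are the octagons, the triangles, faces of size $4$ from the grid, and faces of size at least $10$. It has $n=O(Nd^3+hq)$ vertices.

*The patterns.* For a group $u_1,\dots,u_q$ of $A$, the skeleton starts with an entry vertex carrying a triangle on port S. It continues as a path. For each bit of
$$u_1\,0\,u_1\;\;u_2\,0\,u_2\;\cdots\;u_q\,0\,u_q,$$
the path has a wire to an exit vertex and a wire to the next entry vertex. Both have length $\lambda$ and use the ports prescribed above for that bit. The path leaves its last entry vertex by port S, goes straight for $10$ edges, turns west and goes straight for $10q$ edges. Its last vertex is the north-east corner of a grid with $h$ rows and $q$ columns.

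Let $H$ be the thickening. Then $m=\Theta(qd^2+hq)$ and $b=\Theta(qd^2)$.

We claim that $H\sqsubseteq G$ iff, for some group of $B$ and some $j$, the number of indices $i$ with $u_i\cdot v_{i+j}=0$ is odd. Here indices are taken modulo $q$.

- $\Rightarrow$: The triangle of $H$ goes to a triangle of $G$, which determines a group and a value of $j$. Octagons go to octagons, so the path of $H$ is forced along the wires selected by its bits. It leaves its last entry vertex by port S into another octagon, which is possible only in state $(1,0)$. So the flag was flipped an odd number of times.
- $\Leftarrow$: Follow the same wires from the corresponding triangle. They lead to state $(1,0)$, and from there to the rail and into the grid, which has room for the grid of the pattern. The route is an induced subgraph of the skeleton: it crosses each strip at most once, the wires are subdivided, and it meets the rectangle only at its corner. Thickening therefore gives an occurrence.

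*Removing the parity.* Before building $G$, replace each vector of $B$ independently with probability $1/2$ by the all-ones vector. This creates no orthogonal pair. If an orthogonal pair existed, fix its two groups and its shift $j$. The orthogonal pairs with these groups and this shift involve different members of $B$, so an odd number of them survives with probability exactly $1/2$. A constant number of repetitions thus solves the problem, with $N/q$ tests each.

*Parameters.* Take $q=\lceil N^{1/(2c)}\rceil$ and $h=\lceil q^{1/\gamma-1}\rceil$. Then $b=m^{\gamma+o(1)}$, and both $m^c$ and $n$ are $\tilde O(N)$. An algorithm with the first running time would perform all tests in time
$$\frac Nq\cdot\tilde O\bigl(N+Nq^{1-\epsilon}\bigr)=\tilde O\bigl(N^{2-\epsilon/(2c)}\bigr),$$
contradicting Theorem 3. For the second statement take $q=N$ and $h=1$, so that $n$ and $m$ are both $\tilde O(N)$. □

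## 6. DISCUSSION

Under SETH, classifying an example by a polynomially preprocessed plane graph concept costs $nb$ in the worst case, up to subpolynomial factors. The $O(nm)$ test is essentially optimal for thin patterns. It can be improved polynomially for every pattern whose perimeter is polynomially smaller than its size. Together with [10], this gives two separate measures of a concept: its size bounds the number of examples needed to learn it, and its perimeter bounds the time needed to apply it.

Two questions remain open. First, for a single test with $b<m^{2/3}$, our bounds need not meet. For $m=\Theta(n)$ and $b=\Theta(\sqrt n)$ we obtain $\tilde O(n^{5/3})$, whereas $nb$ is of order $n^{3/2}$. Faster constructions of planar Voronoi diagrams are now known [18], but we do not know how to obtain the words of Lemma 5 from them.

Second, our jumps compare words for equality. They do not cover the ambiguous data of [10], where an element of the example carries a set of possible labels. It would be interesting to know whether the perimeter still governs the cost in that setting.

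## 7. REFERENCES

[1] C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17:525–532, 1973.

[2] S. Cabello. Subquadratic algorithms for the diameter and the sum of pairwise distances in planar graphs. *ACM Transactions on Algorithms*, 15(2), 2019.

[3] R. Cole and R. Hariharan. Verifying candidate matches in sparse and wildcard matching. In *STOC*, 2002.

[4] G. Damiand, C. de la Higuera, J.-C. Janodet, É. Samuel, and C. Solnon. A polynomial algorithm for submap isomorphism. In *Graph-Based Representations in Pattern Recognition*, LNCS 5534, pages 102–112, 2009.

[5] C. de la Higuera, J.-C. Janodet, É. Samuel, G. Damiand, and C. Solnon. Polynomial algorithms for open plane graph and subgraph isomorphisms. *Theoretical Computer Science*, 498:76–99, 2013.

[6] F. Dorn. Planar subgraph isomorphism revisited. In *STACS*, 2010.

[7] D. Eppstein. Subgraph isomorphism in planar graphs and related problems. *Journal of Graph Algorithms and Applications*, 3(3), 1999.

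[8] M. Equi, R. Grossi, V. Mäkinen, and A. I. Tomescu. On the complexity of string matching for graphs. In *ICALP*, 2019.

[9] J. Erickson, K. Fox, and L. Lkhamsuren. Holiest minimum-cost paths and flows in surface graphs. In *STOC*, 2018.

[10] T. Fannes and J. Ramon. Learning from plane graphs. Katholieke Universiteit Leuven.

[11] G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM Journal on Computing*, 16:1004–1022, 1987.

[12] P. Gawrychowski, H. Kaplan, S. Mozes, M. Sharir, and O. Weimann. Voronoi diagrams on planar graphs, and computing the diameter in deterministic $\tilde O(n^{5/3})$ time. *SIAM Journal on Computing*, 50(2), 2021.

[13] J. E. Hopcroft and J. K. Wong. Linear time algorithm for isomorphism of planar graphs. In *STOC*, 1974.

[14] P. N. Klein, S. Mozes, and C. Sommer. Structured recursive separator decompositions for planar graphs in linear time. In *STOC*, 2013.

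[15] G. M. Landau and U. Vishkin. Efficient string matching with $k$ mismatches. *Theoretical Computer Science*, 43:239–249, 1986.

[16] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36:177–189, 1979.

[17] K. Mehlhorn, R. Sundar, and C. Uhrig. Maintaining dynamic sequences under equality tests in polylogarithmic time. *Algorithmica*, 17:183–198, 1997.

[18] S. Mozes and D. Prigan. Distances in planar graphs are almost for free! arXiv:2603.26313, 2026.

[19] M. Sharir and P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.

[20] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.

[21] D. W. Zheng and D. Prigan. Faster planar diameter using pseudoline envelopes. arXiv:2611.05019, 2026.
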